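# A short proof of global convergence for a trust region algorithm with infeasibility control

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu proved that a trust region algorithm for equality constrained optimization, which uses a control set in place of a penalty function or a filter, has a KT limit point if its infeasibility reduction parameter $\beta$ is close enough to one. The hypotheses are smoothness, boundedness of the iterates and model Hessians, regularity of the normal steps and of the Jacobian near feasibility, and the exclusion of infeasible stationary behaviour. We give a short proof under the same hypotheses. It rests on one induction, which keeps the control set away from zero when no KT point is approached. The proof covers every $\beta\in[1-\eta_1,1)$, where $\eta_1$ is the acceptance threshold of the ratio tests. An example with specially chosen model Hessians shows that the conclusion can fail for every smaller $\beta$.

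## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be smooth, with $m\le n$. This paper concerns the convergence of a trust region method for

$$\min f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1}$$

The method takes composite steps of Byrd–Omojokun type [1] and differs from other such methods in how it accepts them. Fletcher and Leyffer [2] replaced the penalty function by a filter, and Fletcher, Leyffer and Toint [3] proved convergence of a filter SQP method. Gould and Toint [4] used a decreasing bound on infeasibility, called a funnel. Kiessling, Leyffer and Vanaret [5] gave a streamlined analysis of a funnel method that has a restoration phase. Zhu and Pu [6] controlled infeasibility with a finite list of bounds, the control set. Zhu [7] combined this device with a single trust region and proved the theorem studied here.

The proof in [7], which is the only one we know, has twelve lemmas. It establishes feasibility in the limit separately for three kinds of runs. It then treats optimality twice, according to whether the control set changes finitely or infinitely often. In the second case it follows a special subsequence along which the control set and the acceptable radii shrink together.

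Our proof avoids these cases. If no KT point is approached, we fix one small number $r$ and show that the control set is never updated at a point whose infeasibility is at most $r^3$. The rest is counting. Under the hypotheses of [7], restated in Sect. 3, this yields a KT limit point for all $\beta\in[1-\eta_1,1)$. The threshold does not depend on the problem, and it cannot be lowered under these hypotheses.

Several ingredients are borrowed, although no result of [7] is assumed. The use of an interval of acceptable radii near a feasible non-KT point comes from [3] and [7, Lemma 8]. The principle that the acceptance mechanism need not be tightened near such a point is familiar from filter methods [8, 9]. Our Lemma 1 condenses [7, Lemmas 5 and 7], and inequality (18) is from [7, Lemma 2]. The idea of excluding successful $c$-type iterations by taking $\beta$ large is from [7, Lemma 12]. What we add is the induction at a fixed scale in Lemma 2, the resulting short argument, and the exact threshold.

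Section 2 recalls the algorithm, Sect. 3 contains the proof, and Sect. 4 gives the example.

## 2 The algorithm

### 2.1 Step computation

Norms are Euclidean. Let $A(x)$ be the Jacobian of $c$ and let $h(x)=\frac12\|c(x)\|^2$. The values of $f,\nabla f,c,A,h$ at $x_k$ are written $f_k,g_k,c_k,A_k,h_k$. Given a symmetric matrix $B_k$, put

$$m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd.$$

The normal step $n_k$, which is zero when $c_k=0$, solves

$$\min\ \tfrac12\|c_k+A_kv\|^2\quad\text{s.t.}\quad\|v\|\le\tau\Delta_k. \tag{2}$$

Let the columns of $Z_k$ be an orthonormal basis of the null space of $A_k$. The tangent step is $t_k=Z_kv_k$, where $v_k$ solves

$$\min\ m_k(n_k+Z_kv)\quad\text{s.t.}\quad\|v\|\le\sqrt{\Delta_k^2-\|n_k\|^2}. \tag{3}$$

The trial step $s_k=n_k+t_k$ satisfies $\|s_k\|\le2\Delta_k$ and $A_ks_k=A_kn_k$. We use the predicted reductions

$$\delta_k^f=f_k-m_k(s_k),\qquad \delta_k^{f,t}=m_k(n_k)-m_k(s_k),\qquad \delta_k^c=h_k-\tfrac12\|c_k+A_ks_k\|^2$$

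and the stationarity measures

$$\chi_k=\|Z_k^T(g_k+B_kn_k)\|,\qquad \psi_k=\|A_k^Tc_k\|.$$

### 2.2 Step acceptance

The control set $H_k$ is a list $H_{k,1}\ge\dots\ge H_{k,l}$ with $l\ge2$. Initially all entries equal $u\ge\max\{h_0,1\}$. An *update* replaces $H_{k,1}$ by

$$h_k^+=(1-\theta)h_k+\theta h_{k+1} \tag{4}$$

and sorts the list again. The trial point is subjected to three tests:

$$h_k=0,\quad h(x_k+s_k)\le H_{k,1}; \tag{5}$$

$$h_k>0,\quad h(x_k+s_k)\le\beta h_k; \tag{6}$$

$$h_k>0,\quad f(x_k+s_k)\le f_k-\gamma h(x_k+s_k),\quad h(x_k+s_k)\le\beta H_{k,2}. \tag{7}$$

The switching condition is

$$\chi_k>\sigma_1\|c_k\|^{\sigma_2},\qquad\delta_k^f\ge\zeta\delta_k^{f,t}. \tag{8}$$

These determine the type of iteration $k$ and whether it is successful.

- **$f$-type.** One of (5)–(7) holds, and so does (8). The iteration is successful if
$$\rho_k^f:=\frac{f_k-f(x_k+s_k)}{\delta_k^f}\ge\eta_1. \tag{9}$$
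- **$h$-type.** One of (5)–(7) holds, but (8) does not. The iteration is always successful.
- **$c$-type.** All of (5)–(7) fail. The iteration is successful if
$$\delta_k^c>0,\qquad\rho_k^c:=\frac{h_k-h(x_k+s_k)}{\delta_k^c}\ge\eta_1. \tag{10}$$

The radius rule satisfies

$$\Delta_{k+1}\ge\bar\Delta\ \text{ if $k$ is successful},\qquad\Delta_{k+1}=\tau_1\Delta_k\ \text{ otherwise}. \tag{11}$$

The rule in [7] also specifies how much the radius grows after a success, but we need only (11).

### 2.3 The algorithm

**Algorithm 1** (Zhu [7])

> **Initialization:** Take $\beta,\gamma,\theta,\zeta,\eta_1,\sigma_1,\sigma_2,\tau,\tau_1\in(0,1)$ with $\gamma<\beta$, radii $\Delta_0>\bar\Delta>0$, and $x_0,B_0,H_0$. For $k=0,1,\dots$ do the following.
>
> **Step 1:** Terminate if $x_k$ is a KT point. Otherwise compute $s_k$ from (2) and (3).
>
> **Step 2:** If $k$ is successful, put $x_{k+1}=x_k+s_k$ and select a symmetric $B_{k+1}$. Otherwise keep $x_k$ and $B_k$.
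>
> **Step 3:** Update the control set if $k$ is a successful $h$-type or $c$-type iteration. Otherwise keep it.
>
> **Step 4:** Set $\Delta_{k+1}$ in accordance with (11).

The multiplier estimates computed in [7] can affect the iterates only through $B_k$, so we omit them.

## 3 Global convergence

The assumptions of [7] are in force throughout this section.

**Assumptions**

- A1. $f$ and $c$ are of class $C^2$.
- A2. All points $x_k$ and $x_k+s_k$ lie in one compact convex set.
- A3. $\|B_k\|\le\kappa_B$ for all $k$.
- A4. $\|n_k\|\le\kappa_n\|c_k\|$ for all $k$.
- A5. There are $\kappa_h,\kappa_\sigma>0$ such that $\sigma_{\min}(A(x))\ge\kappa_\sigma$ whenever $h(x)\le\kappa_h$.

A *KT point* is a feasible $x$ with $\nabla f(x)+A(x)^T\lambda=0$ for some $\lambda$. An *infeasible stationary point* is an $x$ with $c(x)\ne0$ and $A(x)^Tc(x)=0$. Let $\mathcal S$ and $\mathcal C$ be the sets of successful and of $c$-type iterations. The theorem excludes the following behaviour, which is condition (51) of [7]:

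$$|\mathcal C\cap\mathcal S|=\infty,\qquad\lim_{k\in\mathcal C\cap\mathcal S}\psi_k=0,\qquad\liminf_{k\in\mathcal C\cap\mathcal S}\|c_k\|>0. \tag{12}$$

We need two textbook estimates. First, a minimizer of $g^Td+\frac12d^TBd$ over $\|d\|\le\Delta$ has value at most $-\frac12\|g\|\min\{\Delta,\|g\|/\|B\|\}$ [10, Lemma 4.3]. Problems (2) and (3) have bounded Hessians, and their radii are at least $\tau\Delta_k$ and $\sqrt{1-\tau^2}\,\Delta_k$. Hence, for some $\kappa>0$,

$$\delta_k^c\ge\kappa\psi_k\min\{\psi_k,\Delta_k\},\qquad\delta_k^{f,t}\ge\kappa\chi_k\min\{\chi_k,\Delta_k\}. \tag{13}$$

Second, Taylor's theorem and A1–A3 give, uniformly in $k$,

$$\begin{aligned}f(x_k+s_k)&=m_k(s_k)+O(\Delta_k^2),\\ c(x_k+s_k)&=c_k+A_ks_k+O(\Delta_k^2),\\ h(x_k+s_k)&=h_k-\delta_k^c+O(\Delta_k^2).\end{aligned} \tag{14}$$

The third line follows from the second because $c(x_k+s_k)$ and $c_k+A_ks_k$ are bounded.

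**Lemma 1** *There is $\nu\in(0,1]$ such that $\Delta_k\ge\nu\psi_k$ for all $k$. In particular, $\delta_k^c\ge\kappa\nu\psi_k^2$.*

*Proof* Since $A_k$ and $c_k$ are bounded and $\sigma_2<1$, we have $\psi_k=O(\|c_k\|^{\sigma_2})$. By (8), $\psi_k=O(\chi_k)$ on $f$-type iterations. So, by (8) and (13), the denominator of the ratio tested in an $f$-type or $c$-type iteration is at least a fixed positive multiple of $\psi_k\min\{\psi_k,\Delta_k\}$. By (14), the numerator differs from it by $O(\Delta_k^2)$. As $h$-type iterations never fail, there is $\omega\in(0,1]$ such that every iteration with $\Delta_k\le\omega\psi_k$ is successful.

After an unsuccessful iteration $k$ we therefore have $\Delta_{k+1}>\tau_1\omega\psi_k=\tau_1\omega\psi_{k+1}$. All other radii are at least $\bar\Delta$, and $\psi_k$ is bounded. This proves the first claim, and (13) gives the second. □

The next lemma is the heart of the proof. If $h_k\le r^3$ and the radius is of order $r$, then the normal step has size $O(r^{3/2})$, the objective falls by an amount of order $r$, and the new infeasibility is $O(r^4)$.

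**Lemma 2** *Let $\beta\ge1-\eta_1$, and suppose that no iterate and no limit point of $\{x_k\}$ is a KT point. Then there are $a,r>0$ such that every iteration with $h_k\le r^3$ has the following properties:*

1. *$\Delta_k\ge\tau_1r$;*
2. *if $k$ is successful, then it is $f$-type and $f_k-f_{k+1}\ge\eta_1ar$.*

*Proof* There is $\epsilon\in(0,\kappa_h]$ such that

$$h_k\le\epsilon\ \Longrightarrow\ \chi_k\ge\epsilon. \tag{15}$$

Otherwise, along some sequence of indices (possibly with repetitions), $h_k\to0$, $\chi_k\to0$ and $x_k\to x^*$, where $x^*$ is an iterate or a limit point. Then $\|Z_k^Tg_k\|\le\chi_k+\kappa_B\kappa_n\|c_k\|\to0$. By A5, the orthogonal projector onto the null space of $A(x)$ is continuous at the feasible point $x^*$. It therefore annihilates $\nabla f(x^*)$, so $x^*$ is a KT point, contrary to the hypothesis.

Put $a=\zeta\kappa\epsilon\tau_1$ and take $r\le\min\{1,\epsilon,\bar\Delta\}$ sufficiently small. The constants in the $O$-terms below depend on neither $k$ nor $r$, so one $r$ serves for all $k$. We prove by induction that

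$$H_{k,l}\ge(1-\theta)r^3,\qquad\text{and}\qquad\Delta_k\ge\tau_1r\ \text{ if }h_k\le r^3, \tag{16}$$

and obtain property 2 on the way. Clearly (16) holds for $k=0$. Assume it for $k$, and suppose first that $h_k\le r^3$.

*(a) Property 2 holds.* By A5, the shortest solution of $c_k+A_kv=0$ has norm at most $\|c_k\|/\kappa_\sigma=O(r^{3/2})$, which is less than $\tau\tau_1r\le\tau\Delta_k$. Thus (2) has optimal value zero, and

$$c_k+A_ks_k=0,\qquad\delta_k^c=h_k. \tag{17}$$

From (15), (13), A3 and A4 we get

$$\chi_k\ge\epsilon>\sigma_1\|c_k\|^{\sigma_2},\qquad\delta_k^{f,t}\ge\kappa\epsilon\tau_1r,\qquad\delta_k^f-\delta_k^{f,t}=f_k-m_k(n_k)=O(r^{3/2}).$$

Hence (8) holds and $\delta_k^f\ge ar$. In particular, $k$ is not $h$-type. Nor is it a successful $c$-type iteration, since (10) and (17) would give $h_k>0$ and $h(x_k+s_k)\le(1-\eta_1)h_k\le\beta h_k$, which is (6). Property 2 now follows from (9).

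*(b) If $\Delta_k\le r$, then $k$ is successful.* By (14), (17) and $\delta_k^f\ge ar$,

$$f_k-f(x_k+s_k)\ge\delta_k^f-O(r^2)\ge\eta_1\delta_k^f\ge\eta_1ar,\qquad h(x_k+s_k)=O(r^4).$$

So $\gamma h(x_k+s_k)\le\eta_1ar$ and $h(x_k+s_k)\le\beta(1-\theta)r^3\le\beta H_{k,2}$. Therefore (5) or (7) holds, as do (8) and (9).

Now let $h_k$ be arbitrary. By (a), the control set can be updated only if $h_k>r^3$, and then the new entry (4) exceeds $(1-\theta)r^3$. If $k$ is successful, then $\Delta_{k+1}\ge\bar\Delta\ge\tau_1r$. If $k$ is unsuccessful and $h_{k+1}=h_k\le r^3$, then $\Delta_k>r$ by (b), so $\Delta_{k+1}>\tau_1r$. Thus (16) holds for $k+1$. □

**Lemma 3** *If the hypotheses of Lemma 2 hold and (12) does not, then the control set is updated only finitely often.*

*Proof* By Lemma 2, $h_k>r^3$ at every update. We first check by induction that

$$h_k\le H_{k,1}. \tag{18}$$

This holds for $k=0$, and unsuccessful iterations change neither side. A successful $f$-type iteration keeps $H_k$, and each of (5)–(7) gives $h_{k+1}\le H_{k,1}$. After an update, both $h_k^+$ and $H_{k,2}$ belong to $H_{k+1}$. If $h_{k+1}\le h_k$, then $h_{k+1}\le h_k^+$. If $h_{k+1}>h_k$, then the iteration is $h$-type and satisfies (7), so $h_{k+1}\le H_{k,2}$. This proves (18).

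Let $\Sigma_k\ge0$ be the sum of the entries of $H_k$. At an update, (4) and (18) give

$$\Sigma_k-\Sigma_{k+1}=H_{k,1}-h_k^+\ge\theta(H_{k,1}-h_{k+1}). \tag{19}$$

For an $h$-type update, (6) or (7) gives $h_{k+1}\le\beta H_{k,1}$, so the right side of (19) is at least $\theta(1-\beta)r^3$. For a $c$-type update, it is at least $\theta(h_k-h_{k+1})\ge\theta\eta_1\kappa\nu\psi_k^2$, by (10) and Lemma 1.

These decreases add up to at most $\Sigma_0$. Hence there are finitely many $h$-type updates. If there were infinitely many $c$-type updates, then $\psi_k\to0$ along them while $h_k>r^3$, which is (12). □

We can now prove [7, Theorem 1], with $\kappa_\beta=1-\eta_1$ as its constant.

**Theorem 1** *Assume A1–A5. Suppose that no iterate is a KT point or an infeasible stationary point, and that (12) does not occur. If $\beta\in[1-\eta_1,1)$, then some limit point of $\{x_k\}$ is a KT point.*

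*Proof* Suppose not, and take $a$ and $r$ from Lemma 2.

There are infinitely many successful iterations. Otherwise $x_k$ is eventually constant and $\Delta_k\to0$. This point is infeasible by Lemma 2 and has $\psi_k=0$ by Lemma 1, which is excluded.

By Lemma 3, all sufficiently late successful iterations are $f$-type. The bounded sequence $\{f_k\}$ is therefore eventually non-increasing, and for all large $k$,

$$f_k-f_{k+1}<\min\{\eta_1ar,\ \gamma r^3\}.$$

By Lemma 2, every late successful iteration has $h_k>r^3$. Since unsuccessful iterations do not move the iterate, $h_k>r^3$ for all large $k$.

A late successful iteration thus cannot satisfy (5). It cannot satisfy (7) either, since that would give $f_k-f_{k+1}\ge\gamma h_{k+1}>\gamma r^3$. So it satisfies (6), that is, $h_{k+1}\le\beta h_k$. Hence $h_k\to0$, contradicting $h_k>r^3$. □

*Remark 1* Exact solution of (2) and (3) was used only to obtain (13) and (17). Theorem 1 therefore also holds for feasible approximate solutions that satisfy (13), provided that $c_k+A_kn_k=0$ whenever this equation has a solution of norm at most $\tau\Delta_k$.

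## 4 An example

The experiments in [7] use $\beta=0.9999$ and $\eta_1=10^{-4}$, which is exactly the boundary case $\beta=1-\eta_1$. The hypotheses of Theorem 1 allow no smaller value.

**Proposition 1** *For any parameters of Algorithm 1 with $\beta<1-\eta_1$, there are a problem, a starting point and positive definite matrices $B_k$ giving a run that satisfies all other hypotheses of Theorem 1 but has no KT limit point.*

*Proof* Write $x=(y,z,w)$ and take $f(x)=z^2$ and $c(x)=y+zw$. With $q=\sqrt{1-\eta_1}$ and $\varepsilon>0$, define $x_k$ by

$$y_k=\varepsilon^2(2+q)q^{k-1},\qquad z_k=\varepsilon(-1)^k,\qquad w_k=\varepsilon(-q)^k.$$

Put $d_k=x_{k+1}-x_k$, and choose $\varepsilon$ so small that $h_0\le1$ and $\|d_k\|\le\tau\bar\Delta$ for all $k$. Direct calculation gives

$$c_k=2\varepsilon^2(1+q)q^{k-1},\qquad c_{k+1}=(z_{k+1}-z_k)(w_{k+1}-w_k).$$

Since $c$ is quadratic, the second identity says that $c_k+A_kd_k=0$. With $e=(0,1,0)^T$, let

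$$B_k=I-\frac{d_kd_k^T}{\|d_k\|^2}+ee^T.$$

As $e^Td_k=-2z_k\neq0$, this matrix is positive definite, with $\|B_k\|\le2$ and $B_kd_k=-g_k$. So $d_k$ is the unique minimizer of $m_k$.

Suppose the algorithm is at $x_k$ with $\Delta_k\ge\bar\Delta$. The shortest solution $n_k$ of $c_k+A_kv=0$ is the orthogonal projection of $d_k$ onto the range of $A_k^T$, so it solves (2). The vector $d_k-n_k$ lies in the null space of $A_k$ and has squared norm $\|d_k\|^2-\|n_k\|^2\le\Delta_k^2-\|n_k\|^2$. It is therefore the tangent step, and $s_k=d_k$.

Now $f_{k+1}=f_k$ and $h_{k+1}=(1-\eta_1)h_k>\beta h_k>0$, so (5)–(7) all fail. Since $\delta_k^c=h_k$, we have $\rho_k^c=\eta_1$. The step is accepted and $\Delta_{k+1}\ge\bar\Delta$. By induction, the algorithm generates $\{x_k\}$.

Because $A(x)=(1,w,z)$, there are no infeasible stationary points, and A1–A5 hold with $\kappa_n=\kappa_\sigma=1$. Because $c_k\to0$, (12) does not occur. Every KT point has $z=0$, whereas all iterates and limit points have $|z|=\varepsilon$. □

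*Remark 2* The proof of [7, Lemma 12] displays the value $\kappa_\beta=1-\tau\kappa_\sigma^2/\kappa_A$, where $\kappa_A=\sup_k\|A_k^TA_k\|$. A factor $\eta_1$ is lost in the inequality just before it, and that argument in fact gives $1-\eta_1\tau\kappa_\sigma^2/\kappa_A$. The example shows that the displayed value is too small in general: there $\kappa_\sigma=1$ and $\kappa_A\le1+2\varepsilon^2$, so it lies below $1-\eta_1$ when $\tau>\eta_1$ and $\varepsilon$ is small. The statement of [7, Theorem 1], which asserts only that some $\kappa_\beta\in(0,1)$ exists, is unaffected.
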